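# On the Approximability of the Maximum Transportation Problem in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the terminals of an undirected, uncapacitated network with nonnegative lengths inject and withdraw any balanced amounts from given intervals. The Maximum Transportation Problem (MaxTP) asks for the amounts whose cheapest routing is most expensive. For $k$ terminals, we give a randomized algorithm with expected polynomial running time and approximation ratio $O(\log^{2/3}k)$. The ratio improves to $O(\sqrt{\log k})$ if, for example, all intervals contain zero and the total supply and demand capacities are within a constant factor of each other. Assuming the Small-Set Expansion Hypothesis, we further prove that approximating the problem within any constant factor is NP-hard, even for unit lengths and unit intervals. Under the same hypothesis, this hardness extends to the spread constant and the observable diameter of a graph.

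**KEYWORDS**
approximation algorithm, approximation hardness, bilevel programming, concentration of measure, interval transportation problem, semidefinite programming

## 1 INTRODUCTION

The operator of a gas network sells the right to inject or withdraw gas up to a certain amount at each entry and exit. Any balanced use of these rights has to be transported, so the operator needs to know how expensive the worst one is. If the cost is the amount of flow multiplied by the distance it travels, this is the Maximum Transportation Problem (MaxTP) of Hennig and Schwarz [10], see also [11]. It is the uncapacitated case of the Maximum Min-Cost-Flow Problem (MaxMCF).

Hoppmann-Baum [12] proved that MaxTP is NP-hard. He asked whether it has a PTAS, and whether MaxMCF remains hard to approximate if every source can reach every sink along an uncapacitated path. He also named the design of algorithms as the next goal.

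We study these questions for undirected networks, the natural model for pipes. Our first result is an approximation algorithm with a sublogarithmic ratio for arbitrary intervals. The ratio is always $O(\log^{2/3}k)$, and it is $O(\sqrt{\log k})$ for bookings whose total entry and exit capacities are comparable.

Our second result is that, assuming the Small-Set Expansion Hypothesis (SSEH), no constant ratio is possible unless P = NP. Under these assumptions, MaxTP therefore has no PTAS, and MaxMCF with the connectedness-condition is not even in APX. The proof shows that it is hard to tell whether a finite metric space exhibits concentration of measure.

Section 2 contains the definitions and Section 3 reviews earlier work. In Section 4 we turn MaxTP into a problem about Lipschitz functions. The algorithm is developed in Section 5 and the hardness result in Section 6. Section 7 lists the questions that remain.

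## 2 PROBLEM DEFINITIONS

An instance of MaxTP consists of a directed graph with arc lengths, disjoint sets $V^+$ of sources and $V^-$ of sinks, and an interval $[\underline b_v,\overline b_v]$ for each terminal $v\in V^+\cup V^-$. The intervals of sources are nonnegative and those of sinks are nonpositive. All data are rational. A vector $b$ is *feasible* if it respects the intervals and its entries sum to zero. We assume that such a vector exists and that every source can reach every sink.

Let $\tau(b)$ be the minimum cost of an uncapacitated flow with supplies and demands $b$. The task is to find a feasible $b$ attaining
$$\mathrm{OPT}:=\max\{\tau(b): b\text{ feasible}\}.$$

An instance is *undirected* if the lengths are nonnegative and every arc has a reverse arc of the same length. In this case the shortest path distance $d$ is a pseudometric on the terminals. We call a function $f$ *Lipschitz* if $|f(u)-f(v)|\le d(u,v)$ for all $u,v$. By LP duality,
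$$\tau(b)=\max\Big\{\sum_v b_vf(v): f\text{ Lipschitz}\Big\}.\tag{1}$$
In particular, $\tau$ is a seminorm on the vectors with sum zero.

Put $w_v:=\overline b_v-\underline b_v$ and $W:=\sum_v w_v$. Let $X$ be the set of terminals with $w_v>0$, and let $k:=|X|$. Terminals with a fixed value thus need not be counted in $k$. We discard the trivial case of a unique feasible vector, so that $k\ge2$. Then $\mu:=w/W$ is a probability measure on $X$. Define
$$\rho:=\frac{\min\{\sum_v\overline b_v,\ -\sum_v\underline b_v\}}{W}\in\Big(0,\frac12\Big],\qquad T:=\Big\lceil\log\frac1\rho\Big\rceil,\qquad \Lambda:=\sqrt{\log k},$$
where $\log$ has base 2. If all intervals contain zero, then $\rho$ is the smaller of the total supply capacity and the total demand capacity, divided by their sum.

For the hardness result, a *weighted graph* is a vertex set together with a symmetric probability distribution on ordered pairs $(u,v)$ of vertices. For a vertex set $S$ we write
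$$\mathrm{vol}(S):=\Pr[u\in S],\qquad \partial(S):=\Pr[u\in S,\ v\notin S].$$

**Hypothesis (SSEH [19]).** For every $\zeta>0$ there is a $\delta>0$ such that the following two cases are NP-hard to distinguish. Either some set of volume $\delta$ has $\partial(S)\le\zeta\delta$, or every set of volume $\delta$ has $\partial(S)\ge(1-\zeta)\delta$.

## 3 RELATED WORK

In interval programming, MaxTP and close variants are studied as the worst optimal value of an interval transportation problem, see D'Ambrosio et al. [6] and Radová Garajová and Rada [18]. That literature concentrates on exact methods and heuristics. We are not aware of a published approximation guarantee for MaxTP.

Some restriction on the network is needed for such a guarantee. Given a bipartite graph, introduce an arc of length one for each edge and an arc of length zero for each non-edge between the two sides. With unit intervals, König's theorem shows that OPT is the side length of a largest balanced biclique. Manurangsi [14] proved that this number cannot be approximated within $n^{1-\epsilon}$, assuming SSEH and NP $\not\subseteq$ BPP. The construction fails in undirected networks, where arcs of length zero can be chained.

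The closest problem in metric geometry is the *spread constant* of Alon et al. [1]. It is the largest variance of a Lipschitz function on a graph with a probability measure on its vertices. Randomly projecting a solution of the semidefinite relaxation studied by Sun et al. [21] approximates it within $O(\log n)$, and Naor [16] gave a nearly matching integrality gap. Farhadi et al. [7] discuss these results and prove that exact computation is NP-hard. Louis et al. [13] showed SSEH-hardness of approximating vertex expansion. That quantity constrains gradients only on average, whereas a Lipschitz function has to respect every edge.

The standard relaxation, which we use in Lemma 3, handles sets of constant measure. For MaxTP, sets of every measure matter. Lemma 4 therefore uses spreading constraints and normalized vectors, following the small-set expansion algorithm of Bansal et al. [3]. Lemma 5 is a form of Awerbuch's ball growing [2], with a trade-off familiar from the Ramsey partitions of Mendel and Naor [15].

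Our reduction starts from a theorem of Raghavendra et al. [20]. It draws on the principle that functional inequalities for a space govern concentration in its powers, see Bobkov and Houdré [4] and Gozlan et al. [8]. A recent preprint [17] states that Uniform Sparsest Cut is NP-hard to approximate within every constant. Our reduction has polynomial size only for a gap at constant conductance. The main theorem of [17] does not assert such a gap, and we do not use it.

## 4 A DUAL MODEL FOR UNDIRECTED MAXTP

For $g:X\to\mathbb R$, write $\mathbb E g:=\sum_v\mu_vg(v)$ and
$$\mathrm{top}(g):=\max\Big\{\sum_v\alpha_vg(v):\ \alpha\text{ a probability measure with }\alpha\le\mu/\rho\Big\}.$$
This is the average of $g$ over its highest $\rho$-fraction, and it can be computed greedily.

**Definition 1.** A *bump* is a Lipschitz function $g:X\to\mathbb R_{\ge0}$ with $\mu(g>0)\le1/2$. The maximum of $\mathrm{top}(g)$ over all bumps is denoted by $M$.

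We write $a_+:=\max\{a,0\}$. If $\mu\{v:d(v,A)<r\}\le1/2$, then $(r-d(\cdot,A))_+$ is a bump. Moreover, if $g\ge0$ everywhere and $g\ge r$ on $A$, then
$$\mathrm{top}(g)\ge r\min\{1,\mu(A)/\rho\}.\tag{2}$$

**Lemma 1.** *From a bump $g$ with $\mathrm{top}(g)\ge M/\beta$, one can compute in polynomial time a feasible $b$ with $\tau(b)\ge\mathrm{OPT}/(1+6\beta)$.*

*Proof.* Since $\tau(-b)=\tau(b)$, we may negate all intervals if necessary and assume that $K:=-\sum_v\underline b_v=\rho W$. The feasible vectors are then exactly the vectors $b^\alpha:=\underline b+K\alpha$, where $\alpha\le\mu/\rho$ is a probability measure on $X$.

For any bump $g$, some probability measure $\alpha\le2\mu\le\mu/\rho$ equals $2\mu$ on the support of $g$. Hence
$$\mathbb E g\le\mathrm{top}(g)/2.\tag{3}$$
Let $f$ be Lipschitz with $\mu$-median $m$. Both $(f-m)_+$ and $(m-f)_+$ are bumps. For every admissible $\alpha$, we get
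$$\sum_v(\alpha_v-\mu_v)f(v)\le\mathrm{top}\big((f-m)_+\big)+\mathbb E(m-f)_+\le\tfrac32M.$$
By (1), $\mathrm{OPT}\le\tau(b^\mu)+\frac32KM$.

Now let $\alpha$ attain $\mathrm{top}(g)$ for the given bump, and let $b$ be the more expensive of $b^\mu$ and $b^\alpha$. The function $g$ has a Lipschitz extension to all terminals, so (1) and (3) give
$$2\tau(b)\ge K\tau(\alpha-\mu)\ge K(\mathrm{top}(g)-\mathbb Eg)\ge \frac{KM}{2\beta}.$$
Thus $\mathrm{OPT}\le(1+6\beta)\tau(b)$. □

Next, we split a bump into layers.

**Definition 2.** A *$(\sigma,s)$-pair* consists of sets $A\subseteq C\subseteq X$ with $\mu(A)\ge\sigma/2$, $\mu(C)\le\sigma$, and $d(A,X\setminus C)\ge s$.

For a bump $g$, define
$$g^*(u):=\min\{t\ge0:\mu(g>t)\le u\},\qquad a_j:=g^*(2^{-j}),\qquad s_j:=a_{j+1}-a_j\quad(j\ge1).$$
Then $a_1=0$ and
$$\mu(g>a_j)\le2^{-j}\le\mu(g\ge a_j).\tag{4}$$

**Lemma 2.** *If $s_j>0$, then there is a $(2^{-j},s_j)$-pair and $j\le J:=\lceil\log(1/\min_v\mu_v)\rceil$. Furthermore,*
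$$\mathrm{top}(g)\le\sum_{j\ge1}s_j\min\{1,2^{-j}/\rho\}.\tag{5}$$

*Proof.* By (4), the sets $\{g\ge a_{j+1}\}$ and $\{g>a_j\}$ form the required pair. The second set is nonempty and has measure at most $2^{-j}$, so $j\le J$.

For $2^{-j-1}\le u<2^{-j}$ we have $g^*(u)\le a_{j+1}=s_1+\dots+s_j$. Hence $g^*(u)\le\sum_{j:\,2^{-j}>u}s_j$. Inserting this in $\mathrm{top}(g)=\rho^{-1}\int_0^\rho g^*(u)\,du$ gives (5). □

## 5 APPROXIMATION OF UNDIRECTED MAXTP

This section establishes the following guarantee.

**Theorem 1.** *There is a randomized algorithm with expected polynomial running time that approximates undirected MaxTP within*
$$O\Big(\sqrt{\log k}+\min\Big\{\sqrt{T\log k},\ \frac{\log k}{T}\Big\}\Big).$$
*This ratio is always $O(\log^{2/3}k)$. It is $O(\sqrt{\log k})$ if $\rho$ is bounded below by a positive constant.*

The layers in (5) fall into three groups: those of constant measure, the remaining ones of measure at least about $\rho$, and those of smaller measure. We treat the middle group in two ways. Gaussian rounding works well if it has few layers, and ball growing works well if it has many.

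Below, $c\in(0,1)$ is a sufficiently small absolute constant. We describe semidefinite programs and Gaussian samples in exact arithmetic. After identifying points at distance zero, we only divide by numbers of size at least $2^{-\mathrm{poly}}$, so computing with polynomially many bits affects only the constants.

**Lemma 3.** *Let $2^{-8}\le\sigma\le1/2$ and $s>0$. In expected polynomial time, one can either conclude that no $(\sigma,s)$-pair exists or find a bump $g$ with $\mathrm{top}(g)\ge cs/\Lambda$.*

*Proof.* We look for vectors $y_v$, $v\in X$, such that
$$\|y_u-y_v\|\le\min\{d(u,v),s\},\qquad\sum_{u,v}\mu_u\mu_v\|y_u-y_v\|^2\ge\sigma s^2/2.$$
If $(A,C)$ is a $(\sigma,s)$-pair, then $y_v=\min\{d(v,A),s\}$ is a solution. Every solution satisfies
$$m:=\sum_{u,v}\mu_u\mu_v\|y_u-y_v\|\ge\sigma s/2.$$

Let $\xi$ be a standard Gaussian vector. Put $G_v:=\langle\xi,y_v\rangle$ and $Y:=\sum_{u,v}\mu_u\mu_v|G_u-G_v|$. The mean of $Y$ is $\sqrt{2/\pi}\,m$ and its second moment is at most $m^2$. By the Paley–Zygmund inequality, $Y\ge m/3$ with probability at least $0.15$.

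Let $\lambda^2:=4\ln k+6$. The function $f:=G/\lambda$ fails to be Lipschitz with probability at most $k^2e^{-\lambda^2/2}<0.05$. We repeat the sampling until $f$ is Lipschitz and $Y\ge m/3$. If $m_0$ is a median of $f$, then $\mathbb E|f-m_0|\ge Y/(2\lambda)$. So one of the bumps $(f-m_0)_+$ and $(m_0-f)_+$ has mean at least $m/(12\lambda)$, and (3) finishes the proof. □

For small $\sigma$, the next lemma trades measure for distance.

**Lemma 4.** *Let $\sigma\le2^{-9}$, let $s>0$, and let $i$ be an integer with $0\le i\le\log k$. In expected polynomial time, one can either conclude that no $(\sigma,s)$-pair exists or find $A'\subseteq X$ and $r$ with*
$$\mu(A')\ge c\,\sigma2^{-i},\qquad r\ge c\,s\sqrt{1+i}/\Lambda,\qquad\mu\{u:d(u,A')<r\}\le1/2.$$

*Proof.* We look for vectors $z_v$ and numbers $x_v\in[0,1]$ such that
$$0\le\langle z_u,z_v\rangle\le x_u\qquad\forall u,v\in X,\tag{6}$$
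$$\|z_u-z_v\|^2\le\big(2d(u,v)/s\big)^2(x_u+x_v)\qquad\forall u,v\in X,\tag{7}$$
$$\sum_v\mu_vx_v\le\sigma,\qquad\sum_v\mu_v\|z_v\|^2\ge\sigma/2,\tag{8}$$
$$\sum_u\mu_u\max_{u':\,d(u,u')\le s/2}\langle z_{u'},z_v\rangle\le\sigma x_v\qquad\forall v\in X.\tag{9}$$
With auxiliary variables for the maxima, this is a semidefinite program.

Given a $(\sigma,s)$-pair $(A,C)$, put $z_v=(1-2d(v,A)/s)_+$ and let $x_v$ be the indicator of $z_v>0$. Constraints (6)–(8) are immediate. Constraint (9) holds because $z_{u'}>0$ and $d(u,u')\le s/2$ imply $u\in C$. Thus infeasibility excludes a pair. From now on, we fix an arbitrary solution.

*Normalization.* Let
$$U:=\{v:x_v\ge\sigma/8\text{ and }\|z_v\|^2\ge x_v/4\}.$$
Points outside $U$ contribute at most $\sigma/8+\sigma/4$ to the second sum in (8). Since $\|z_v\|\le1$, we get $\mu(U)\ge\sigma/8$.

For $v\in U$, put $y_v:=z_v/\|z_v\|$. If $u,v\in U$ and $\|z_u\|\ge\|z_v\|$, then $x_u+x_v\le8\|z_u\|^2$. Hence (7) gives
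$$\|y_u-y_v\|\le\frac{2\|z_u-z_v\|}{\|z_u\|}\le\frac{12\,d(u,v)}s.\tag{10}$$

*Spreading.* Let $X':=\{u:d(u,U)\le s/2\}$. For $u\in X'$, fix a nearest point $p(u)\in U$. We call $u\in X'$ *aligned* with $v\in U$ if $\langle y_{p(u)},y_v\rangle\ge1/2$. In this case, (6) yields
$$\tfrac12\|z_{p(u)}\|\,\|z_v\|\le\langle z_{p(u)},z_v\rangle\le x_{p(u)}\le4\|z_{p(u)}\|^2.$$
Therefore $\|z_{p(u)}\|\ge\|z_v\|/8$, and so $\langle z_{p(u)},z_v\rangle\ge\|z_v\|^2/16\ge x_v/64$. By (9), the points aligned with $v$ have measure at most $64\sigma<1/4$.

*Rounding.* Set
$$t:=10+\sqrt{i/2},\qquad q:=\frac{e^{-(t+1)^2/2}}{\sqrt{2\pi}},\qquad\lambda^2:=(t+1)^2+4\ln k+6,\qquad r:=\frac{ts}{100\lambda}.$$
We have $q=\Omega(2^{-i})$ and $t\le\lambda=O(\Lambda)$. In particular, $r$ has the claimed size and $r\le s/2$.

Draw a standard Gaussian vector $\xi$, put $G_v:=\langle\xi,y_v\rangle$, and define
$$A':=\{v\in U:G_v\ge t\},\qquad N':=\{u\in X':G_{p(u)}\ge3t/4\}.$$
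Let $\mathcal E$ be the event that $|G_u-G_v|\le\lambda\|y_u-y_v\|$ for all $u,v\in U$. It fails with probability at most $k^2e^{-\lambda^2/2}\le q/8$.

Suppose that $\mathcal E$ holds and that $d(u,a)<r$ for some $a\in A'$. Then $u\in X'$ and $d(p(u),a)<2r$. By (10),
$$G_{p(u)}\ge t-24\lambda r/s\ge3t/4.$$
Thus $\mathcal E$ implies $\{u:d(u,A')<r\}\subseteq N'$.

*Success probability.* Fix $v\in U$ and condition on $G_v\in[t,t+1]$, an event of probability at least $q$. If $u\in X'$ is not aligned with $v$, then $G_{p(u)}=\kappa G_v+Z$. Here $0\le\kappa<1/2$, and $Z$ is a centered Gaussian of variance at most one that is independent of $G_v$. So $u\in N'$ requires $Z\ge t/4-1/2\ge2$, which has probability less than $1/32$.

By Markov's inequality, with conditional probability at least $7/8$ the non-aligned points of $N'$ have measure at most $1/4$. In that case $\mu(N')\le1/2$.

Let $\mathcal G$ be the event that $\mathcal E$ holds and $\mu(N')\le1/2$. We have shown that
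$$\Pr[\mathcal G\text{ and }v\in A']\ge 7q/8-q/8=3q/4\qquad\forall v\in U.$$
The random variable $\mathbf 1_{\mathcal G}\,\mu(A')/\mu(U)$ thus lies in $[0,1]$ and has mean at least $3q/4$. It is at least $q/4$ with probability at least $q/2=\Omega(1/k)$. Then $\mu(A')\ge q\sigma/32$, and all claimed properties hold. They can be checked directly, so we repeat the sampling until they do. □

The next lemma handles all layers of the middle group at once.

**Lemma 5.** *Let $\Delta>0$, and suppose that*
$$U:=\big\{v:\mu\{u:d(u,v)<\Delta\}\le1/4\big\}$$
*has measure at least $\rho/4$. In polynomial time, one can find a bump $g$ with*
$$\mathrm{top}(g)\ge \frac{c\,\Delta}{1+(\log k)/T}.$$

*Proof.* Put
$$h:=\Big\lceil\frac{\log(8k/\rho)}{\log(1/\rho)}\Big\rceil=O\Big(1+\frac{\log k}{T}\Big),\qquad r:=\frac{\Delta}{h+1}.$$
Let $B(v,a)$ denote the closed ball of radius $a$ around $v$. Start with $A=\emptyset$ and repeat the following step while $\mu(A)<\rho/8$.

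Choose $v\in U\setminus A$ with $\mu_v\ge\rho/(8k)$, and let $m_i:=\mu(B(v,ir)\setminus A)$. There is an index $0\le i<h$ with $m_{i+1}\le m_i/\rho$, since otherwise $m_h>\rho^{-h}\rho/(8k)\ge1$. Add $B(v,ir)$ to $A$.

There are at most $k$ steps. Each increases $\mu(A)$ by $m_i$, and it increases the measure of the closed $r$-neighborhood of $A$ by at most $m_{i+1}$. Before the last step, this neighborhood therefore has measure less than $1/8$. The last step adds at most $1/4$, because $v\in U$ and $hr<\Delta$. Hence $g:=(r-d(\cdot,A))_+$ is a bump, and $\mathrm{top}(g)\ge r/8$ by (2). □

There may be many layers of measure below $\rho$, and no single one has to be significant. They can nevertheless be combined at a constant loss.

**Lemma 6.** *Suppose that, for some indices $j>T$, we are given sets $A_j$ and integer powers of two $r_j$ such that $\mu(A_j)\ge c2^{-j}$ and $\mu\{u:d(u,A_j)<r_j\}\le1/2$. Let $H:=\sum_jr_j2^{-j}/\rho$. In polynomial time, one can find a bump $g$ with $\mathrm{top}(g)\ge cH/16$.*

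*Proof.* We may assume $H>0$. Since $\sum_{j>T}2^{-j}\le\rho$, the indices with $r_j<H/2$ contribute at most $H/2$ to $H$. We discard them. Among indices with the same value $r_j$, we keep only the smallest. The remaining $r_j$ are distinct powers of two, and
$$\sum_jr_j2^{-j}\ge\rho H/4,\qquad\sum_j1/r_j\le4/H.$$

Let $C_j:=\{u:d(u,A_j)<r_j/2\}$. Suppose first that $\mu(C_j)\ge\rho H/(4r_j)$ for some $j$. The bump $g:=(r_j-d(\cdot,A_j))_+$ is at least $r_j/2$ on $C_j$, so (2) gives $\mathrm{top}(g)\ge H/8$.

Otherwise, $\sum_j\mu(C_j)\le\rho$. Then
$$g:=\max_j\big(r_j/2-d(\cdot,A_j)\big)_+$$
is a bump whose support has measure at most $\rho$. As the $r_j$ are distinct powers of two, $g\ge\frac14\sum_jr_j\mathbf 1_{A_j}$. Therefore $\mathrm{top}(g)=\mathbb Eg/\rho\ge cH/16$. □

*Proof of Theorem 1.* The algorithm collects bumps as follows. Throughout, $s$ and $\Delta$ range over the positive distances between points of $X$.

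1. For all $j\le8$ and all $s$, apply Lemma 3 with $\sigma=2^{-j}$.
2. For all $9\le j\le J$, all $s$, and all $0\le i\le\log k$, apply Lemma 4 with $\sigma=2^{-j}$. Collect the bumps $(r-d(\cdot,A'))_+$.
3. Apply Lemma 5 for every $\Delta$ that satisfies its assumption.
4. For each $j>\max\{T,8\}$, take the output of step 2 with $i=0$ and largest radius, if there is one. Round the radii down to powers of two and apply Lemma 6.

Since $J$ is polynomial in the input length, the expected running time is polynomial. Let $M'$ be the largest value of $\mathrm{top}$ among the collected bumps and the zero bump.

Let $g$ be a bump attaining $M$, with layers $s_j$. If $s_j>0$, Lemma 2 provides a $(2^{-j},s)$-pair for a distance $s\ge s_j$. The algorithm tries this distance, and the corresponding call returns an output. Steps 1 and 4 therefore give
$$\sum_{j\le8}s_j=O(\Lambda M'),\qquad\sum_{j>\max\{T,8\}}s_j2^{-j}/\rho=O(\Lambda M').$$

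It remains to bound $S:=\sum_{j=9}^Ts_j$, and we may assume $S>0$. Then $S\le\Delta_0:=a_{T+1}-a_2$. By (4), the set $\{g\ge a_{T+1}\}$ has measure at least $\rho/4$. The open ball of radius $\Delta_0$ around any of its points lies in $\{g>a_2\}$, which has measure at most $1/4$. So $\Delta_0$ satisfies the assumption of Lemma 5. The same holds for the smallest distance $\Delta\ge\Delta_0$, which defines the same open balls. Step 3 gives
$$S=O\big((1+(\log k)/T)\,M'\big).$$

If $T\le\log k$, we also use step 2 with $i=T-j$. Its output satisfies $\mu(A')\ge c2^{-T}\ge c\rho/2$. By (2), we get $s_j=O(\Lambda M'/\sqrt{1+T-j})$. Summing over $j$ yields
$$S=O(\Lambda\sqrt T\,M').$$
If $T>\log k$, the first bound on $S$ is already $O(M')$.

Inequality (5) and Lemma 1 now give the stated ratio. Finally,
$$\min\Big\{\sqrt{T\log k},\ \frac{\log k}T\Big\}\le\big(\sqrt{T\log k}\big)^{2/3}\Big(\frac{\log k}T\Big)^{1/3}=\log^{2/3}k.$$
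□

## 6 COMPLEXITY OF UNDIRECTED MAXTP

We now turn to the lower bound.

**Theorem 2.** *Assuming SSEH, it is NP-hard to approximate undirected MaxTP within any constant factor. This holds even if all lengths are one, all supply intervals are $[0,1]$, all demand intervals are $[-1,0]$, and there are as many sources as sinks.*

These instances have $\rho=1/2$, so Theorem 1 approximates them within $O(\sqrt{\log k})$. Our starting point is the following problem.

**Definition 3.** Let $C\ge4$ and $0<\epsilon\le1/C$. Given a weighted graph, GAP-CUT$(\epsilon,C)$ is the problem of distinguishing two cases.

- YES: Some set $S$ has $\mathrm{vol}(S)=1/2$ and $\partial(S)\le\epsilon$.
- NO: Every set $S$ with $\mathrm{vol}(S)\le1/2$ has $\partial(S)\ge\epsilon\,(C\,\mathrm{vol}(S)-1)$.

**Theorem 3 (Raghavendra, Steurer, and Tulsiani).** *Assuming SSEH, for every $C\ge 4$ there is a constant $\epsilon>0$ such that GAP-CUT$(\epsilon,C)$ is NP-hard.*

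*Proof.* Let $Y_1,Y_2$ be standard Gaussians with correlation $\kappa=1-\epsilon/2$. Put $\Psi(m):=\Pr[Y_1\ge t,Y_2\ge t]$, where $t$ is defined by $\Pr[Y_1\ge t]=m$. Theorem 3.5 of [20], with $q=2$ and $\gamma=\epsilon$, states that the following cases are hard to distinguish under SSEH:

- Some set of volume $1/2$ has $\partial(S)\le(\epsilon+o(\epsilon))/2$.
- Every set $S$, of volume $m$ say, has $\partial(S)\ge m-\Psi(m)-\epsilon$.

The derivative $\Psi'(m)=2\Pr\big[Y_1\ge t\sqrt{(1-\kappa)/(1+\kappa)}\big]$ increases with $m$, so $\Psi$ is convex. For $m\le1/2$ it follows that
$$\Psi(m)\le2m\Psi(1/2)=m\Big(1-\frac{\arccos\kappa}\pi\Big)\le m\Big(1-\frac{\sqrt\epsilon}\pi\Big).$$
Any sufficiently small $\epsilon\le(\pi C)^{-2}$ therefore works. □

A sparse cut does not by itself create large distances, since a single crossing edge is a shortcut. We therefore place many independent particles on the graph. In one step, either all particles move a little or one particle moves arbitrarily. A sparse cut then makes it slow to change the side that holds the majority. If there is no sparse cut, the two kinds of steps together force every Lipschitz function to concentrate.

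Fix a rational $\eta\in(0,1/10)$. Let $C\ge32/\eta^5$ be sufficiently large in terms of $\eta$, and let $G$ be an instance of GAP-CUT$(\epsilon,C)$. Put
$$L:=\lfloor\eta/\epsilon\rfloor,\qquad N:=L^2,\qquad D:=\eta L.$$
Then $\eta/2\le\epsilon L\le\eta$ and $L\ge\eta C/2\ge\eta^{-2}$.

Replace each edge of $G$ that has positive probability, including loops, by a segment of length $L$. Call the resulting space $\Gamma$. Let $d_\Gamma$ be its path distance, which is infinite between different components. Let $\nu$ be the probability measure that draws a random edge of $G$ and then a uniform point of its segment. On $\Gamma^N$, define
$$d(x,y):=\min_{I\subseteq\{1,\dots,N\}}\Big(|I|+\max_{i\notin I}d_\Gamma(x_i,y_i)\Big),\tag{11}$$
where an empty maximum is zero. The triangle inequality follows by taking the union of two index sets.

Let $\Gamma_0\subseteq\Gamma$ consist of the points at integer positions on the segments. We define a graph $H_G$ with vertex set $\Gamma_0^N$. Two distinct vertices $x,y$ are adjacent if they differ in only one coordinate, or if $d_\Gamma(x_i,y_i)\le1$ for all $i$.

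The shortest path distance of $H_G$ is exactly (11). Indeed, adjacent vertices satisfy $d\le1$, and a minimizing set $I$ describes a path with $d(x,y)$ edges.

Rounding every coordinate to a nearest point of $\Gamma_0$ moves a point of $\Gamma^N$ by at most $1/2$. Let $\mu$ be the image of $\nu^N$ under this rounding. For fixed $\eta$ and $\epsilon$, both $H_G$ and $\mu$ can be computed in polynomial time.

**Lemma 7.** *If $G$ is a YES instance, then $H_G$ has two vertex sets of measure at least $1/2-2\eta$ whose distance is at least $D$.*

*Proof.* Let $S$ be the set from Definition 3. Call a point of $\Gamma$ *positive* if it lies on a segment with both ends in $S$, and *negative* if it lies on a segment with both ends outside $S$. Positive and negative points are at distance at least $L$. Each type has probability $1/2-\partial(S)\in[1/2-\epsilon,1/2]$.

Let $A\subseteq\Gamma^N$ consist of the points with at least $N/2+\eta L$ positive coordinates. Define $B$ in the same way with negative coordinates.

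The number of positive coordinates is binomial. Its mean is at least $N/2-\epsilon L^2\ge N/2-\eta L$, and its standard deviation is at least $0.49L$. By the Berry–Esseen theorem,
$$\nu^N(A)\ge\frac12-\frac{2\eta}{0.49\sqrt{2\pi}}-O(1/L)\ge\frac12-2\eta$$
for sufficiently large $C$. The same bound holds for $B$.

For $x\in A$ and $y\in B$, at least $2\eta L$ indices $i$ have $x_i$ positive and $y_i$ negative. In (11), either $I$ contains all of them or the maximum is at least $L$. Thus $d(A,B)\ge2\eta L$. The rounded images of $A$ and $B$ have at least the same measure, and their distance is at least $2\eta L-1\ge D$. □

For NO instances, we first consider a single particle.

**Lemma 8.** *Let $G$ be a NO instance. If $f:\Gamma\to\mathbb R$ is Lipschitz with respect to $d_\Gamma$ and its values lie in an interval of length one, then*
$$\mathrm{Var}_\nu f\le\frac{2L}{C\epsilon}\,\mathbb E_\nu|f'|+\frac1C.$$

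*Proof.* Let $(u,v)$ be a random edge of $G$, and let $m$ be a median of $f(u)$. For a threshold $\theta$, let $S_\theta$ be the set of vertices with $f>\theta$ if $\theta\ge m$, and the set of vertices with $f\le\theta$ otherwise. Then $\mathrm{vol}(S_\theta)\le1/2$. Integrating the NO condition over the range of $f$ gives
$$\tfrac12\,\mathbb E|f(u)-f(v)|=\int\partial(S_\theta)\,d\theta\ge C\epsilon\,\mathbb E|f(u)-m|-\epsilon.$$

Let $y$ be a uniform point on the segment of $(u,v)$. Both $|f(u)-f(v)|$ and $|f(y)-f(u)|$ are at most the integral of $|f'|$ over this segment. The expectation of that integral is $L\,\mathbb E_\nu|f'|$. Hence
$$\mathbb E_\nu|f-m|\le L\Big(1+\frac1{2C\epsilon}\Big)\mathbb E_\nu|f'|+\frac1C.$$
Since $|f-m|\le1$, the left side bounds the variance from above. The claim follows from $C\epsilon\le1$. □

**Lemma 9.** *If $G$ is a NO instance, then every Lipschitz function on $H_G$ has standard deviation at most $\eta D$ under $\mu$.*

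*Proof.* Let $F_0$ be such a function. It extends to the Lipschitz function
$$F(x):=\min_{y\in\Gamma_0^N}\big(F_0(y)+d(x,y)\big)$$
on $(\Gamma^N,d)$.

Changing one coordinate moves a point by at most one. So if all other coordinates are fixed, $F$ satisfies the assumptions of Lemma 8 as a function of $x_i$.

On each product of $N$ open segments, $F$ is Lipschitz with respect to the maximum norm. By Rademacher's theorem, it is differentiable almost everywhere, and its partial derivatives satisfy
$$\sum_{i=1}^N\Big|\frac{\partial F}{\partial x_i}\Big|\le1.\tag{12}$$

The Efron–Stein inequality [5, Theorem 3.1] bounds the variance under a product measure by the sum of the expected variances in the single coordinates. Together with Lemma 8 and (12), it gives
$$\mathrm{Var}_{\nu^N}F\le\frac{2L}{C\epsilon}+\frac NC\le L^2\Big(\frac4{C\eta}+\frac1C\Big)\le\frac{\eta^4L^2}4.$$
Rounding changes the value of $F$ by at most $1/2$. The standard deviation of $F_0$ under $\mu$ is therefore at most $\eta^2L/2+1/2\le\eta^2L=\eta D$. □

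*Proof of Theorem 2.* Choose $\epsilon$ according to Theorem 3. Let $n$ be the number of vertices of $H_G$, and put $Q:=\lceil n/\eta\rceil$. To each vertex $x$, attach $\lfloor Q\mu_x\rfloor$ sources with interval $[0,1]$ and equally many sinks with interval $[-1,0]$, each by its own edge. All edges have length one. The resulting network is connected and has polynomial size.

Suppose that $G$ is a YES instance. We use only sources attached to the first set of Lemma 7 and sinks attached to the second. Each group has at least $Q(1/2-2\eta)-n$ members. Hence
$$\mathrm{OPT}\ge(1/2-3\eta)\,QD.$$

Suppose that $G$ is a NO instance, and let $b$ be feasible. The flow on the attached edges costs at most $2Q$. The resulting net supplies $b'_x$ at the vertices of $H_G$ sum to zero and satisfy $|b'_x|\le Q\mu_x$. For every Lipschitz $f$, Lemma 9 gives
$$\sum_xb'_xf(x)=\sum_xb'_x\big(f(x)-\mathbb E_\mu f\big)\le Q\,\mathbb E_\mu|f-\mathbb E_\mu f|\le\eta QD.$$
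By (1) and $D\ge1/\eta$, we conclude that
$$\mathrm{OPT}\le2Q+\eta QD\le3\eta\,QD.$$

The ratio between the two cases is at least $(1/2-3\eta)/(3\eta)$. It exceeds any given constant for sufficiently small $\eta$. □

The same instances settle the corresponding question for two measures of concentration. For $\kappa\in(0,1)$, Gromov's *$\kappa$-observable diameter* [9] is the supremum, over Lipschitz functions $f$, of the length of a shortest interval that contains $f$ with probability at least $1-\kappa$.

**Corollary 1.** *Assume SSEH and fix $\kappa\in(0,1/2)$. For connected graphs with unit lengths and a probability measure on the vertices, it is NP-hard to approximate the spread constant or the $\kappa$-observable diameter within any constant factor.*

*Proof.* Take $\eta$ so small that $1/2-2\eta>\kappa$. In the YES case, let $f$ be the distance from the first set of Lemma 7. Its variance is at least $(1/2-2\eta)^2D^2$. An interval of probability at least $1-\kappa$ meets the images of both sets, so its length is at least $D$.

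In the NO case, the spread constant is at most $\eta^2D^2$ by Lemma 9. By Chebyshev's inequality, the observable diameter is at most $2\eta D/\sqrt\kappa$. Both gaps tend to infinity as $\eta\to0$. □

## 7 CONCLUSION AND OUTLOOK

In undirected, uncapacitated networks, the worst-case transportation cost can be approximated within $O(\log^{2/3}k)$ for arbitrary intervals, and within $O(\sqrt{\log k})$ if $\rho$ is bounded away from zero. Assuming SSEH and P ≠ NP, no constant ratio is possible even for $\rho=1/2$.

Three questions remain open.

1. Can the ratio $O(\sqrt{\log k})$ be achieved for all intervals? Our guarantee is weakest when $T$ is about $\log^{1/3}k$.
2. Does Theorem 2 hold without SSEH? The hypothesis enters only through Theorem 3. It would suffice to prove that, for every $C$, GAP-CUT$(\epsilon,C)$ is NP-hard for some constant $\epsilon$.
3. Is the problem hard to approximate within some power of $\log k$? Our lower bound excludes only constants, so the exact order of the best ratio is not determined.
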